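# Sharp a priori bounds on the length of optimal $\ell_1/\mathcal H_2$ closed loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the $\ell_1$ norm of a discrete-time, single-input single-output closed loop whose squared $\mathcal H_2$ norm may not exceed a level $\gamma$ above its minimum $\mu>0$. The interpolation zeros may be complex or repeated, but none may lie on the unit circle. Let $b$ be the impulse response of the all-pass function formed from the zeros in the unit disc. We prove that every optimal closed loop vanishes from the first index $k$ with $\sum_{j>k}j\,b(j)^2<1-\mu/\gamma$ onward. A refinement of this bound exceeds the true length by at most a constant that depends on the plant but not on $\gamma$. The bound of Salapaka, Dahleh, and Voulgaris, by contrast, is asymptotically at least twice the true length when that length diverges as $\gamma\downarrow\mu$. For real zeros, not all at the origin, and $\gamma\le2\mu$, we determine the worst-case length up to absolute constants. For $n$ zeros in a fixed smaller disc and bounded $\gamma/\mu$, we determine it asymptotically, and the new bound attains it.

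**Key words.** $\ell_1$ optimization, mixed objective control, finite impulse response, duality, group delay

**AMS subject classifications.** 49N05, 49N15, 93C55, 30J10

## 1. Notation

Sequences are indexed by $k\ge0$ and are real unless stated otherwise. Logarithms are natural unless a base is shown.

| Symbol | Meaning |
|---|---|
| $\hat x(\lambda)$ | The transform $\sum_k x(k)\lambda^k$. |
| $\ell_p$, $\lVert x\rVert_p$ | The usual sequence spaces and norms. |
| $\langle x,y\rangle$, $x*y$ | The $\ell_2$ pairing and the convolution. |
| $\delta_k$ | The unit pulse at time $k$. |
| $S$ | The backward shift, $(Sx)(k)=x(k+1)$. |
| $\operatorname{len}x$ | The least $L$ such that $x(k)=0$ for all $k\ge L$. |
| $[x]_k$ | The seminorm $\big(k\,x(k)^2+\sum_{j\ge k}x(j)^2\big)^{1/2}$. |
| $A\sim B$ | The ratio $A/B$ tends to 1. |

## 2. Introduction

Suppose that a linear time-invariant plant has a scalar exogenous input and a scalar regulated output. The closed loops achievable by stabilizing controllers are $\phi=h-u*q$, where $h,u\in\ell_1$ are fixed and $q\in\ell_1$ is free. The $\ell_1/\mathcal H_2$ problem is to minimize $\|\phi\|_1$ subject to $\|\phi\|_2^2\le\gamma$. Its solutions have finite length. A length bound known in advance therefore turns the design into a single finite convex program, and it also limits the order of the closed loop.

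Finite length was established for the pure $\ell_1$ problem by Dahleh and Pearson [3]; see also [2]. Meyer and Boyd [7] showed that the order of the optimal controller is not bounded in terms of the order of the plant. Voulgaris [12] reduced the companion $\mathcal H_2/\ell_1$ problem to finite dimensions, without an a priori dimension. Weighted sums of the two norms are treated in [10] and, for multivariable plants, in [9].

The closest work is that of Salapaka, Dahleh, and Voulgaris [8]. They take the zeros of $\hat u$ in the unit disc to be real and distinct, and exclude zeros on the circle. Let $\rho$ be the largest modulus of these zeros, let $g$ be the $\mathcal H_2$-optimal closed loop, and let $\mu=\|g\|_2^2$. Theorem 5.9 of [8] bounds the length of every solution by the least $L^*$ with

$$
\rho^{L^*}C_A\Big(1+\frac{2\|g\|_1\sqrt\gamma}{\gamma-\mu}\Big)<1, \tag{2.1}
$$

where $C_A$ is the norm of a left inverse of a Vandermonde matrix. For fixed $\rho>0$, this bound diverges when two zeros merge. We know of no later improvement of (2.1) for this problem, and of no matching lower bounds.

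We assume only that $\hat u$ has no zeros on the unit circle, a hypothesis that cannot be dropped (Example 7.3). Put $\eta=(1-\mu/\gamma)^{1/2}$. Let $b$ be the impulse response of the all-pass factor of $\hat u$, and let $\tau$ be its peak group delay. The results are as follows.

1. Every solution has length at most
$$N(\eta)=\min\Big\{k:\ \sum_{j>k}j\,b(j)^2<\eta^2\Big\}$$
(Theorem 5.3). No condition number enters. The same argument gives an a priori bound for the $\mathcal H_2/\ell_1$ problem.
2. For each fixed plant, a refined bound is exact up to an additive constant, uniformly in $\gamma$ (Theorem 6.1). If $g$ has infinite length, we obtain the true length up to $O(1)$ as $\gamma\downarrow\mu$. It is asymptotically at most $L^*/2$.
3. Suppose that the zeros are real, $\rho>0$, and $\gamma\le2\mu$. Then $N(\eta)$ and the worst-case length for these zeros both lie between $W/6$ and $9W$, where $W=\max\{\tau,\log(1/\eta)/\log(1/\rho)\}$ (Theorem 6.3).
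4. Fix $\rho\in(0,1)$ and keep $\gamma/\mu$ bounded. The worst-case length over all plants with $n$ zeros of modulus at most $\rho$, and the largest value of $N(\eta)$ over those plants, are both asymptotic to
$$\inf_{1<r<1/\rho}\ \frac{n\log\frac{r-\rho}{1-\rho r}+\log\frac1\eta}{\log r}$$
as $n+\log(1/\eta)\to\infty$ (Theorem 6.4).

We do not claim that $N(\eta)\le L^*$ in every instance. For large $\gamma$ the older bound can be the smaller one.

Several ingredients are borrowed. The duality framework is that of [8]. Discarding coordinates by bounding the dual vector is also the principle of safe screening [5]. Szehr, Reeb, and Wolf [11] used model spaces to remove condition numbers from bounds on matrix powers. The coefficients of powers of a single Blaschke factor, including their exponential decay rate, are described in detail in [1]. The new step is to compare the dual vector with its own clipped version in $\ell_2$, in a way that makes the unknown size of the multipliers cancel.

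Section 3 collects the tools and section 4 states the problem. The upper bounds are proved in section 5 and their sharpness in section 6. Section 7 contains examples and section 8 concludes. Two technical proofs are placed in the appendix.

## 3. Mathematical preliminaries

This section recalls a multiplier theorem and then gives three lemmas on all-pass functions. The theorem is a special case of [8, Theorem 3.3].

**Theorem 3.1.** *Let $f$ and $c$ be real convex functionals on a Banach space $X$, and let $H$ be a continuous affine map of $X$ onto a Euclidean space. Suppose that $H(x_1)=0$ and $c(x_1)<0$ for some $x_1$. If $x_0$ minimizes $f$ subject to $H=0$ and $c\le0$, then there are $y\ge0$ and a vector $v$ such that $y\,c(x_0)=0$ and $x_0$ minimizes $f+yc+\langle v,H(\cdot)\rangle$ on $X$.*

Let $z_1,\dots,z_n$, $n\ge1$, be a list of points in the open unit disc that is invariant under conjugation. Repetitions are allowed, and the order is such that $|z_1|\le\dots\le|z_n|=:\rho$. Define

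$$
\hat b(\lambda)=\prod_{j=1}^n\frac{\lambda-z_j}{1-\bar z_j\lambda},\qquad V=(b*\ell_2)^\perp ,
$$

and let $\Pi$ be the orthogonal projection of $\ell_2$ onto $V$. We use the following standard facts [6].

- The delays of $b$ form an orthonormal basis of $b*\ell_2$.
- The space $V$ consists of the real solutions of $\prod_j(S-z_j)v=0$. Thus $\dim V=n$, $SV\subset V$, and $V\subset\ell_1$.
- The complexification of $V$ has the Takenaka–Malmquist orthonormal basis
$$
\hat e_j(\lambda)=\frac{\sqrt{1-|z_j|^2}}{1-\bar z_j\lambda}\prod_{i<j}\frac{\lambda-z_i}{1-\bar z_i\lambda},\qquad 1\le j\le n .
$$

Set

$$
D(k)=\sum_{j>k}j\,b(j)^2,\qquad E(k)=\sum_{j>k}(j-k)\,b(j)^2,\qquad \sigma_k=\max_{v\in V,\ \|v\|_2=1}\|S^kv\|_2 .
$$

Complexifying $V$ does not change the operator norm $\sigma_k$. Both $D(k)$ and $\sigma_k$ are nonincreasing and tend to zero.

**Lemma 3.2.** *For every $k\ge0$ the following hold.*

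1. $\|\Pi\delta_k\|_2^2=\sum_{j>k}b(j)^2\le\sigma_k^2$.
2. $E(k)=\sum_j\|S^ke_j\|_2^2$. *In particular, $D(0)=n$.*
3. $[v]_k^2\le D(k)\|v\|_2^2$ *for all $v\in V$.*
4. $D(k)\le\frac{k+1}{k+1-M}E(M)$ *for all integers $0\le M\le k$.*

*Proof.* Put $\kappa_k=\|\Pi\delta_k\|_2$, which is the norm of the functional $v\mapsto v(k)$ on $V$. Clearly $\kappa_k\le\sigma_k$. Expanding $\delta_k$ in the delays of $b$ gives $1-\kappa_k^2=\sum_{j\le k}b(j)^2$. Since $\|b\|_2=1$, part 1 follows.

Summation gives $E(k)=\sum_{i\ge k}\kappa_i^2$. As $\kappa_i^2=\sum_j|e_j(i)|^2$, this proves part 2. Part 3 follows from $|v(i)|\le\kappa_i\|v\|_2$ and $D(k)=k\kappa_k^2+E(k)$. Part 4 holds because $j/(j-M)\le(k+1)/(k+1-M)$ for $j>k$. ∎

The group delay of $\hat b$ and its peak are

$$
G(\theta)=\frac{d}{d\theta}\arg\hat b(e^{i\theta})=\sum_{j=1}^n\frac{1-|z_j|^2}{|e^{i\theta}-z_j|^2},\qquad \tau=\max_\theta G(\theta).
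$$

The mean of $G$ is $n$, so $\tau\ge n$. When $\rho>0$, we write

$$
a=\log\frac1\rho,\qquad
m=\begin{cases}a\tau&\text{if all }z_j\text{ are real},\\ \max\{a\tau,n\}&\text{otherwise}.\end{cases}
$$

Then $m\ge a\tau\ge a\coth(a/2)>2$. The next two lemmas assume $\rho>0$ and are proved in the appendix.

**Lemma 3.3.** *Let $0<\beta<1$, and let $M$ be an integer such that $t:=2\beta\big(M-\frac{\tau}{1-\beta^2}\big)\ge1/a$. Then $E(M)\le m\,e^{-at}/(1-\beta)$.*

**Lemma 3.4.** *If $0<\eta<1$ and $\sigma_k\le\eta$, then*

$$
k\ \ge\ \max\Big\{\frac1a\log\frac1\eta,\ \ \frac{1-\eta}{1+\eta}\,\tau,\ \ \Big(1-\frac{2}{\sqrt{1-\eta^2}\,(a\tau)^{1/3}}\Big)\tau\Big\}. \tag{3.1}
$$

## 4. Problem formulation

Fix $h,u\in\ell_1$, and let $\Theta=\{h-u*q:q\in\ell_1\}$ be the set of achievable closed loops [2]. The following hypothesis is in force except in Lemma 5.2 and Example 7.3.

**Assumption 1.** $\hat u$ does not vanish on the unit circle.

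Then $\hat u$ has finitely many zeros in the disc. If it has none, $\phi=0$ is achievable and there is nothing to prove. Otherwise we list them with multiplicity as $z_1,\dots,z_n$, use the notation of section 3, and put $g=\Pi h$. The usual interpolation conditions take the following form.

**Lemma 4.1.** $\Theta=\{\phi\in\ell_1:\Pi\phi=g\}$.

*Proof.* If $f$ is summable and $\hat f(z)=0$ with $|z|<1$, then $\hat f/(\lambda-z)$ has the summable coefficients $\sum_{j>k}f(j)z^{j-k-1}$. Hence $\ell_1\cap\ker\Pi=b*\ell_1$. It also follows that $u=b*u'$, where $u'\in\ell_1$ and $\hat u'$ has no zeros in the closed disc. By Wiener's lemma $u'$ is invertible in $\ell_1$, so $u*\ell_1=b*\ell_1$. ∎

Thus $g$ is the $\mathcal H_2$-optimal closed loop. With $\mu=\|g\|_2^2$, every $\phi\in\Theta$ satisfies $\|\phi\|_2^2=\mu+\|\phi-g\|_2^2$. We exclude the trivial case $g=0$. For $\gamma>\mu$, the problem is

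$$
\text{minimize }\|\phi\|_1\quad\text{subject to}\quad\phi\in\Theta,\ \ \|\phi\|_2^2\le\gamma. \tag{4.1}
$$

The slack in the constraint is measured by

$$
\Delta=\gamma-\mu,\qquad \eta=\sqrt{\Delta/\gamma}\in(0,1).
$$

## 5. Analysis of optimal solutions

We first record the optimality conditions. We then derive the length bound, and finally estimate it in closed form.

### 5.1. Existence and optimality conditions

The first lemma follows the approach of [8, section 5].

**Lemma 5.1.** *Problem (4.1) has a solution. For each solution $\phi$ there are $y\ge0$ and $v\in V$ such that $s=v-y\phi$ has the following properties.*

1. $|s(k)|\le\min\{1,|v(k)|\}$ *for all $k$.*
2. *If $\phi(k)\ne0$, then $|s(k)|=1\le|v(k)|$. If $\phi(k)=0$, then $s(k)=v(k)$.*
3. $v=\Pi s+yg$ *and* $\|s-\Pi s\|_2=y\sqrt\Delta$.

*Proof.* A minimizing sequence is bounded in $\ell_1$, so a subsequence converges coordinatewise. The elements of $V$ tend to zero at infinity, so the condition $\Pi\phi=g$ passes to the limit. By Fatou's lemma the limit is a solution.

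Apply Theorem 3.1 on $\ell_1$ with $c(x)=(\|x\|_2^2-\gamma)/2$, $H(x)=g-\Pi x$, and $x_1=g$. We obtain $y\ge0$ and $v\in V$ such that $y(\|\phi\|_2^2-\gamma)=0$ and each $\phi(k)$ minimizes $|x|+yx^2/2-v(k)x$ over the reals. Hence $|s(k)|\le1$, and $s(k)=\operatorname{sgn}\phi(k)$ whenever $\phi(k)\neq0$. In that case $|v(k)|=1+y|\phi(k)|$. This gives parts 1 and 2.

Projecting the identity $s=v-y\phi$ gives $\Pi s=v-yg$ and $s-\Pi s=-y(\phi-g)$. If $y>0$, then $\|\phi-g\|_2^2=\Delta$. Part 3 follows. ∎

The following converse will be used in the examples. Write

$$
(T_tv)(k)=\operatorname{sgn}v(k)\,\max\{|v(k)|-t,0\}.
$$

**Lemma 5.2.** *Let $u\in\ell_1$ be arbitrary, let $v\in\ell_\infty$ annihilate $u*\ell_1$, and let $t>0$. If $h=T_tv\in\ell_1$ and $\gamma=\|h\|_2^2$, then $h$ is the unique solution of (4.1).*

*Proof.* Minimizing coordinatewise shows that $h$ is the unique minimizer of $t\|x\|_1+\frac12\|x\|_2^2-\langle v,x\rangle$ on $\ell_1$. The last term is constant on $\Theta$. So no other element of $\Theta$ satisfies both $\|x\|_1\le\|h\|_1$ and $\|x\|_2\le\|h\|_2$. ∎

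### 5.2. The a priori bound

Define

$$
N_g(\gamma)=1+\max\Big\{k:\ D(k)+\frac{[g]_k^2}{\Delta}\ge1\Big\},\qquad N(\eta)=\min\{k:\ D(k)<\eta^2\}.
$$

The first set contains $0$ because $D(0)=n$, and it is finite because $D(k)$ and $[g]_k$ tend to zero. We can now state the main result.

**Theorem 5.3.** *Under Assumption 1, every solution $\phi$ of (4.1) satisfies*

$$
\operatorname{len}\phi\ \le\ N_g(\gamma)\ \le\ N(\eta).
$$

*Proof.* Let $\phi(k)\ne0$, and take $y,v,s$ from Lemma 5.1. Then $|v(k)|\ge1$, and $s$ is a nonzero element of $\ell_2$. Use $|s(j)|\le1$ for $j<k$ and $|s(j)|\le|v(j)|$ for $j\ge k$ to get

$$
\|s\|_2^2\le k+\sum_{j\ge k}v(j)^2\le[v]_k^2 .
$$

Now insert $v=\Pi s+yg$. By Lemma 3.2(3), Lemma 5.1(3), and the Cauchy–Schwarz inequality,

$$
\|s\|_2\le[\Pi s]_k+y[g]_k
\le\sqrt{D(k)}\,\|\Pi s\|_2+\frac{[g]_k}{\sqrt\Delta}\,\|s-\Pi s\|_2
\le\Big(D(k)+\frac{[g]_k^2}{\Delta}\Big)^{1/2}\|s\|_2 .
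$$

Cancelling $\|s\|_2$ gives

$$
D(k)+[g]_k^2/\Delta\ge1, \tag{5.1}
$$

so $k<N_g(\gamma)$.

Finally, $[g]_k^2\le\mu D(k)$, so the left side of (5.1) is at most $D(k)/\eta^2$. Any index satisfying (5.1) therefore has $D(k)\ge\eta^2$ and is smaller than $N(\eta)$. ∎

Since $D(k)=n-\sum_{j\le k}j\,b(j)^2$, one finds $N(\eta)$ by running the all-pass filter for $N(\eta)$ steps. Only the indices $k<N(\eta)$ then have to be tested to find $N_g(\gamma)$.

The theorem also supplies an a priori dimension for the problem of [12].

**Corollary 5.4.** *Let $\nu<\|g\|_1$, and suppose that $\phi$ minimizes the $\ell_2$ norm over $\{x\in\Theta:\|x\|_1\le\nu\}$. Then $\phi$ has finite length, and $k=\operatorname{len}\phi-1$ satisfies $D(k)\ge1$ or*

$$
\|g\|_1-\nu\le\Big(\frac{k+1}{1-D(k)}\Big)^{1/2}[g]_k+\sum_{j>k}|g(j)| .
$$

*Only finitely many $k$ satisfy either condition.*

*Proof.* Put $\gamma=\|\phi\|_2^2$, which exceeds $\mu$ because $\phi\ne g$. The minimizer $\phi$ is unique by strict convexity, so it also solves (4.1). If $D(k)<1$, then (5.1) gives $\Delta\le[g]_k^2/(1-D(k))$. Combine this with

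$$
\|g\|_1-\nu\le\|g-\phi\|_1\le\sqrt{(k+1)\Delta}+\sum_{j>k}|g(j)|.
$$

The last assertion holds because $g$ decays geometrically and $D(k)\to0$. ∎

### 5.3. A closed-form estimate

If $\rho=0$, then $b=\delta_n$ and $N(\eta)=n$. The remaining case is covered by the next theorem.

**Theorem 5.5.** *If $\rho>0$, then*

$$
N(\eta)\le\Big\lceil\big(\sqrt\tau+\sqrt R\big)^2\Big\rceil,\qquad R=\frac1a\log\frac{6m}{\eta}.
$$

*Proof.* Put

$$
X=(\sqrt\tau+\sqrt R)^2,\qquad\beta=\sqrt{R/X},\qquad Y=\frac{\beta\tau}{2(1-\beta^2)} .
$$

Then

$$
X=\frac{\tau}{(1-\beta)^2}=\frac\tau{1-\beta}+\frac R\beta=\frac{\tau}{1-\beta^2}+\frac R\beta+2Y .
$$

Let $k=\lceil X\rceil$ and $M=\lceil X-Y\rceil$. The number $t$ in Lemma 3.3 is at least $2R+2\beta Y$. Since $a\tau>2$, we get $at\ge2aR+2\beta^2/(1-\beta^2)$, and in particular $at\ge1$. The inequality $e^x\ge1+x$ at $x=\beta^2/(1-\beta^2)$ now yields

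$$
E(M)\le\frac{m}{1-\beta}\cdot\frac{\eta^2}{36m^2}\,(1-\beta^2)^2 .
$$

Since $k\ge X\ge1$,

$$
\frac{k+1}{k+1-M}\le\frac{k+1}{k-X+Y}\le\frac{X+1}{Y}\le\frac{2X}{Y}=\frac{4(1+\beta)}{\beta(1-\beta)} .
$$

By Lemma 3.2(4), $D(k)\le(1+\beta)^3\eta^2/(9\beta m)$. Finally, $aR>\log12>2$ and $m>2$ give $1/\beta=1+\sqrt{\tau/R}\le1+\sqrt{m/2}\le m$. Thus $D(k)\le\frac89\eta^2<\eta^2$. ∎

## 6. Sharpness of the bounds

We test the bounds first on a fixed plant, then on all plants with given zeros, and last on all plants with a given number of zeros.

### 6.1. A fixed plant

The function $\hat g$ is rational. If it is not a polynomial, let $1/r$ be the least modulus of its poles, so that $0<r\le\rho$. Let $d$ be the highest order of a pole of that modulus.

**Theorem 6.1.** *There is a constant $C(h,u)$ such that, for every $\gamma>\mu$ and every solution $\phi$ of (4.1),*

$$
0\le N_g(\gamma)-\operatorname{len}\phi\le C(h,u).
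$$

*If $g$ has infinite length, then as $\gamma\downarrow\mu$ both $\operatorname{len}\phi$ and $N_g(\gamma)$ equal*

$$
\frac{\log(1/\Delta)+(2d-1)\log\log(1/\Delta)}{2\log(1/r)}+O(1). \tag{6.1}
$$

*Proof.* The function $N_g$ is nonincreasing, and it is bounded if $g$ has finite length. So it suffices to prove (6.1). Below, $c$ and $C$ denote positive constants that depend only on $h$ and $u$.

Put $\omega_k=k^{d-1}r^k$. For large $k$,

$$
c\,\omega_k\le\max_{k\le j<k+n}|g(j)|\le C\omega_k. \tag{6.2}
$$

Indeed, by partial fractions there are distinct $\zeta_1,\dots,\zeta_J$ of modulus $r$, with $1\le J\le n$, and nonzero $c_1,\dots,c_J$ such that

$$
g(k+j)/\omega_k=\sum_{i=1}^Jc_i(\zeta_i/r)^k\zeta_i^{\,j}+o(1),\qquad 0\le j<n .
$$

The matrix $(\zeta_i^{\,j})$ has full column rank, and the vector $(c_i(\zeta_i/r)^k)_i$ has constant norm. This proves (6.2).

Write $l=\operatorname{len}\phi$ and $L=N_g(\gamma)$. Since $\sum_{k\ge l}g(k)^2\le\|\phi-g\|_2^2\le\Delta$, both $l$ and $L$ tend to infinity as $\Delta\to0$. For small $\Delta$ we therefore have $D(L-1)\le1/2$. The definition of $L$ and (6.2) give

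$$
\Delta\le2[g]_{L-1}^2\le CL\,\omega_L^2. \tag{6.3}
$$

For the opposite estimate, take $y,v,s$ from Lemma 5.1. All norms on $V$ are equivalent, so there is a fixed $k_0$ such that $\|\Pi\delta_k\|_1\le1/2$ for $k\ge k_0$. Since $\|s\|_\infty\le1$,

$$
|v(k)-yg(k)|=|(\Pi s)(k)|=|\langle s,\Pi\delta_k\rangle|\le\tfrac12\qquad(k\ge k_0). \tag{6.4}
$$

We have $|v(l-1)|\ge1$, and $|v(k)|\le1$ for $k\ge l$. Hence (6.2) and (6.4) imply $c\le y\omega_l\le C$.

If $l/2\le k\le l-k_1$, then $\omega_k\ge2^{1-d}r^{-k_1}\omega_l$. Choose $k_1$ to be a sufficiently large constant. By (6.2), each such window $[k,k+n)$ then contains an index $j$ with $y|g(j)|>3/2$. At that index $|v(j)|>1$, so $|s(j)|=1$, and (6.4) gives $|(s-\Pi s)(j)|\ge1/2$. For large $l$ there are at least $cl$ disjoint windows of this kind. Therefore $y^2\Delta=\|s-\Pi s\|_2^2\ge cl$, and so

$$
\Delta\ge c\,l\,\omega_l^2. \tag{6.5}
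$$

Let $F(x)=2x\log(1/r)-(2d-1)\log x$. Inequalities (6.3) and (6.5) say that $F(L)\le\log(1/\Delta)+C$ and $F(l)\ge\log(1/\Delta)-C$. Moreover $F'\ge\log(1/r)$ for large arguments, and $F$ takes the value $\log(1/\Delta)+O(1)$ at the main term of (6.1). Together with $l\le L$, this proves (6.1). ∎

For comparison, (2.1) gives $L^*\sim\log(1/\Delta)/\log(1/\rho)$. Since $r\le\rho$, this is asymptotically at least twice (6.1).

### 6.2. Prescribed zeros

Fix the zeros and $\eta\in(0,1)$. Let $\mathcal L(\eta)$ be the largest length of a solution of (4.1), taken over all $h$ with $\Pi h\neq0$ and with $\gamma=\mu/(1-\eta^2)$. This is the best possible bound that uses only the zeros and $\gamma/\mu$. By Theorem 5.3, $\mathcal L(\eta)\le N(\eta)$.

**Lemma 6.2.** *If $\sigma_k>\eta$, then there is an $h\in V$ for which every feasible point of (4.1) has length greater than $k$. In particular, $\mathcal L(\eta)>k$.*

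*Proof.* Choose $h=g\in V$ with $\|g\|_2=1$ and $\|S^kg\|_2=\sigma_k$. A feasible $\phi$ of length at most $k$ would satisfy

$$
1=\langle\phi,g\rangle\le\|\phi\|_2\sqrt{1-\sigma_k^2}\le\sqrt{\frac{1-\sigma_k^2}{1-\eta^2}}<1. \qquad ∎
$$

**Theorem 6.3.** *Let $\rho>0$ and $W=\max\{\tau,\ a^{-1}\log(1/\eta)\}$.*

1. *$\mathcal L(\eta)$ is at least the right side of (3.1).*
2. *Suppose that $\gamma\le2\mu$, and that either all the zeros are real or $\eta\le1/n$. Then*
$$W/6\le\mathcal L(\eta)\le N(\eta)\le9W.$$
3. *Let the zeros and $\eta$ vary so that $W\to\infty$ and $\eta$ stays away from $1$. If either $\log(m/\eta)=o(a\tau)$ or $a\tau+\log m=o(\log(1/\eta))$, then $\mathcal L(\eta)\sim N(\eta)\sim W$.*

*Proof.* By Lemma 6.2, $\sigma_{\mathcal L(\eta)}\le\eta$. Part 1 then follows from Lemma 3.4.

In part 2 we have $\eta^2\le1/2$, so $(1-\eta)/(1+\eta)\ge3-2\sqrt2>1/6$. This gives the lower bound. Under either hypothesis $m\le a\tau/\eta$. Also $\log(6x)\le\frac54x$ for $x\ge2$. Hence

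$$
R\le\tfrac54\tau+\tfrac2a\log\tfrac1\eta\le\tfrac{13}4W .
$$

Theorem 5.5 gives $N(\eta)\le(1+\sqrt{13}/2)^2W+1\le9W$, since $W\ge1$.

In the first case of part 3, $a\tau\to\infty$, $W=\tau$ eventually, and $R=o(\tau)$. Compare Theorem 5.5 with the third term of (3.1). In the second case, $\tau=o(W)$ and $R\sim W=a^{-1}\log(1/\eta)$. Compare Theorem 5.5 with the first term of (3.1). ∎

For real zeros, $\tau$ lies between $\frac12\sum_j\frac{1+|z_j|}{1-|z_j|}$ and twice that number. So in the setting of [8], with $\rho>0$ and $\gamma\le2\mu$, the worst-case length is within absolute constants of

$$
\sum_{j=1}^n\frac1{1-|z_j|}+\frac{\log(1/\eta)}{\log(1/\rho)} .
$$

The spacing of the zeros does not enter.

### 6.3. A prescribed number of zeros

In this subsection $\rho\in(0,1)$ is fixed and $a=\log(1/\rho)$. Let $\mathcal L_n(\eta)$ and $N_n(\eta)$ be the suprema of $\mathcal L(\eta)$ and $N(\eta)$ over all lists of $n$ zeros of modulus at most $\rho$. For $0\le x<a$, put

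$$
\psi(x)=\log\frac{e^x-\rho}{1-\rho e^x},\qquad\text{so that}\qquad\psi'(x)=\tfrac12\Big(\coth\frac{a+x}2+\coth\frac{a-x}2\Big).
$$

The function $\psi$ is strictly convex, satisfies $\psi(x)\ge x$, and tends to infinity at $a$.

**Theorem 6.4.** *Fix $\eta_0<1$. As $n+\log(1/\eta)\to\infty$ with $\eta\le\eta_0$,*

$$
\mathcal L_n(\eta)\ \sim\ N_n(\eta)\ \sim\ \inf_{0<x<a}\frac{n\psi(x)+\log(1/\eta)}{x}.
$$

*The same holds if the suprema are restricted to real, distinct zeros.*

*Proof.* Put $T=n+\log(1/\eta)$. It suffices to consider sequences along which $n/T\to\xi\in[0,1]$. The infimum in the statement is $T\Lambda(n/T)$, where

$$
\Lambda(\xi)=\inf_{0<x<a}\frac{\xi\psi(x)+1-\xi}{x}.
$$

The function $\Lambda$ is positive, concave, and upper semicontinuous on $[0,1]$, and is therefore continuous. We must show that $\limsup N_n/T\le\Lambda(\xi)\le\liminf\mathcal L_n/T$.

*Upper bound.* Fix $x\in(0,a)$ and $\varepsilon>0$. On the circle $|\lambda|=e^x$, the largest modulus of the factor of $\hat b$ belonging to $z_j$ is $(e^x-|z_j|)/(1-|z_j|e^x)$. This is at most $e^{\psi(x)}$. By Parseval's identity, $\sum_jb(j)^2e^{2xj}\le e^{2n\psi(x)}$. Hence

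$$
D(k)\le k\,e^{2n\psi(x)-2xk}\qquad\text{for }k\ge1/(2x).
$$

Take $k=\lceil(1+\varepsilon)(n\psi(x)+\log(1/\eta))/x\rceil$. Then $D(k)/\eta^2=O(Te^{-cT})$ for some $c>0$, uniformly in the zeros. So $N_n(\eta)\le k$ for large $T$. Now let $\varepsilon\to0$ and take the infimum over $x$.

*Lower bound.* Place all the zeros at $\rho$, so that $\tau=n\psi'(0)$. If $\xi=0$, then $\Lambda(\xi)=1/a$, and the first term of (3.1) suffices. If $\xi=1$, then $\Lambda(\xi)=\psi'(0)$, and the third term suffices.

Let $0<\xi<1$ and put $c_0=(1-\xi)/\xi$. Then $n\to\infty$ and $\eta=e^{-nc_0+o(n)}$. The infimum defining $\Lambda(\xi)$ is attained at an interior point $x_0$, where

$$
x_0\psi'(x_0)-\psi(x_0)=c_0,\qquad\Lambda(\xi)=\xi\psi'(x_0).
$$

Fix $0<x<x_0$. By strict convexity, for all small $\varepsilon>0$,

$$
I:=x\psi'(x)-\psi(x)+x\varepsilon<c_0 .
$$

We use the standard exponential tilting argument [4]; finer asymptotics of $b$ can be found in [1]. For each fixed $x'\in(0,a)$,

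$$
F(x'):=\sum_jb(j)^2e^{2x'j}=\frac1{2\pi}\int_0^{2\pi}\Big|\frac{e^{x'+i\theta}-\rho}{1-\rho e^{x'+i\theta}}\Big|^{2n}d\theta=e^{2n\psi(x')+o(n)},
$$

because $L^p$ norms converge to the supremum norm. For small $\alpha>0$, the terms of $F(x)$ with $|j-n\psi'(x)|>\varepsilon n$ sum to at most

$$
e^{-2\alpha n(\psi'(x)+\varepsilon)}F(x+\alpha)+e^{2\alpha n(\psi'(x)-\varepsilon)}F(x-\alpha).
$$

By the differentiability of $\psi$, this is $o(F(x))$ if $\alpha$ is fixed and small enough. Consequently, for large $n$,

$$
\sum_{|j-n\psi'(x)|\le\varepsilon n}b(j)^2\ge e^{-2nI-o(n)}>\eta^2 .
$$

By Lemma 3.2(1), $\sigma_k>\eta$ for all $k<n(\psi'(x)-\varepsilon)$. Lemma 6.2 then gives $\mathcal L_n(\eta)\ge n(\psi'(x)-\varepsilon)$. Let $\varepsilon\to0$ and then $x\to x_0$.

In all three cases the lower bound came from a strict inequality $\sigma_k>\eta$. The number $\sigma_k^2$ is the largest eigenvalue of the Gram matrix of the $S^ke_j$, so it depends continuously on the zeros. The inequality therefore persists for distinct real zeros in $(0,\rho]$ that are close enough to $\rho$. ∎

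## 7. Examples

**Example 7.1.** The example of [8, section 7] has $\hat h=1$ and $\hat u=\lambda-\frac12$. Here $\mu=\frac34$ and $b(j)=\frac34\,2^{1-j}$ for $j\ge1$, so

$$
D(k)=\big(1+\tfrac34k\big)4^{-k}.
$$

At both constraint levels for which [8] reports the solution, the new bound equals the length of that solution.

| $\gamma$ | $\eta^2$ | $L^*$ from (2.1) | $N(\eta)$ | Length reported in [8] |
|---|---|---|---|---|
| $0.95$ | $4/19$ | $4$ | $2$ | $2$ |
| $0.755$ | $1/151$ | $10$ | $5$ | $5$ |

**Example 7.2.** Theorem 6.3(2) does not extend to all complex zeros, although $N(\eta)$ remains asymptotically exact in the following counterexample. Let $\hat u=\lambda^n-\frac12$ with $n\ge2$, and fix $\eta\le\frac14$. Then $\tau=3n$ and $a=(\log2)/n$, so $W=O(n)$. We claim that

$$
\mathcal L(\eta)\sim N(\eta)\sim\tfrac12\,n\log_2n\qquad(n\to\infty).
$$

The upper bound follows from $D(nk)=n(1+\frac34k)4^{-k}$.

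For the lower bound, note that $V=\{v:v(k+n)=v(k)/2\text{ for all }k\}$. Take $v\in V$ with $v(0)=\sqrt n$ and $v(1)=\dots=v(n-1)=2$, and put $h_t=T_tv$. In each nonzero residue class modulo $n$, the sequence $h_1$ is a unit pulse. Its squared distance from the multiples of $(2^{-k})_k$ is $1/4$. Therefore

$$
\frac{\|h_1-\Pi h_1\|_2^2}{\|h_1\|_2^2}\ge\frac{(n-1)/4}{n-1+4n/3}>\frac1{16}.
$$

The corresponding ratio for $h_t$ is continuous on $(0,1]$ and tends to $0$ as $t\to0$. It thus equals $\eta^2$ for some $t\in(0,1]$. By Lemma 5.2, $h_t$ solves an instance of (4.1) with this value of $\eta$. Since $h_t(nk)\ne0$ whenever $2^k<\sqrt n$, we obtain $\mathcal L(\eta)\ge n(\frac12\log_2n-1)$.

**Example 7.3.** Assumption 1 cannot be dropped. Let $\hat u=(1-\lambda)(\lambda+\frac12)$. The sequence $v(k)=1+(-\frac12)^k$ annihilates $u*\ell_1$. The sequence $h=T_1v$ equals $2^{-k}$ for even $k$ and vanishes for odd $k$. By Lemma 5.2, $h$ is the unique solution for $\gamma=\|h\|_2^2$, and it has infinite length. This level is strictly above the infimum of $\|\phi\|_2^2$ on $\Theta$, because $\langle h,u\rangle=\frac14\ne0$.

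## 8. Conclusions

For scalar $\ell_1/\mathcal H_2$ problems without zeros on the unit circle, a tail sum of the all-pass factor bounds the length of every optimal closed loop. The refined bound is exact up to an additive constant for each plant. The simpler bound is of the best possible order for real zeros when $\gamma\le2\mu$. For bounded $\gamma/\mu$, it is asymptotically exact in the worst case over $n$ zeros in a fixed smaller disc. Our worst-case lower bounds weaken as $\gamma/\mu\to\infty$, and multivariable problems have not been treated here.

## 9. Appendix

We prove Lemmas 3.3 and 3.4. Write $z_j=e^{-a_j+i\theta_j}$, with $a_j=\infty$ if $z_j=0$. By Poisson summation, the Poisson kernel is

$$
p(\alpha,\theta)=\frac{\sinh\alpha}{\cosh\alpha-\cos\theta}=\sum_{l\in\mathbb Z}\frac{2\alpha}{\alpha^2+(\theta+2\pi l)^2}. \tag{9.1}
$$

With the convention $p(\infty,\theta)=1$, we have $G(\theta)=\sum_jp(a_j,\theta-\theta_j)$.

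*Proof of Lemma 3.3.* Let $0\le x'\le\beta\alpha$ and let $\vartheta$ be real. Then

$$
\frac12\Big(\frac{\alpha+x'}{(\alpha+x')^2+\vartheta^2}+\frac{\alpha-x'}{(\alpha-x')^2+\vartheta^2}\Big)
=\frac{\alpha(\alpha^2-x'^2+\vartheta^2)}{(\alpha^2-x'^2+\vartheta^2)^2+4x'^2\vartheta^2}
\le\frac1{1-\beta^2}\cdot\frac{\alpha}{\alpha^2+\vartheta^2}.
$$

By (9.1), the average of $p(\alpha+x',\theta)$ and $p(\alpha-x',\theta)$ is at most $p(\alpha,\theta)/(1-\beta^2)$. For $\lambda=e^{x+i\theta}$ with $0<x\le\beta a_j$, it follows that

$$
\begin{aligned}
\log\Big|\frac{\lambda-z_j}{1-\bar z_j\lambda}\Big|
&=\frac12\log\frac{\cosh(a_j+x)-\cos(\theta-\theta_j)}{\cosh(a_j-x)-\cos(\theta-\theta_j)}\\
&=\frac12\int_{-x}^xp(a_j+x',\theta-\theta_j)\,dx'\le\frac{x\,p(a_j,\theta-\theta_j)}{1-\beta^2}.
\end{aligned}
$$

The resulting inequality is also true when $z_j=0$.

Now fix $j$ with $z_j\ne0$ and take $x=\beta a_j$. The ordering of the zeros ensures that the inequality applies to every earlier factor. So the product in the formula for $\hat e_j$ has modulus at most $e^{x\tau/(1-\beta^2)}$ on $|\lambda|=e^x$. Parseval's identity on this circle gives

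$$
\|S^Me_j\|_2^2\le e^{-2xM}\,e^{2x\tau/(1-\beta^2)}\,\frac{1-|z_j|^2}{1-|z_j|^{2(1-\beta)}}\le\frac{e^{-a_jt}}{1-\beta}.
$$

The last step uses $1-w^{1-\beta}\ge(1-\beta)(1-w)$ for $0\le w\le1$. If $z_j=0$, then $e_j=\delta_{j-1}$, and $S^Me_j=0$ because $M\ge\tau\ge n$.

Since $at\ge1$ and $a_j\ge a$, we have $e^{-(a_j-a)t}\le e^{1-a_j/a}\le a/a_j$. By Lemma 3.2(2),

$$
E(M)\le\frac{e^{-at}}{1-\beta}\sum_j\frac a{a_j}.
$$

The last sum is always at most $n$. If all the zeros are real, it is also at most $a\tau$, because

$$
\sum_j\frac2{a_j}\le\sum_j\frac{1+|z_j|}{1-|z_j|}\le G(0)+G(\pi)\le2\tau .
$$

In both cases the sum is at most $m$. ∎

*Proof of Lemma 3.4.* We work with complex sequences. The restriction of $S$ to $V$ has the eigenvalue $z_n$, so $\sigma_k\ge\rho^k$. This gives the first bound.

Choose $\theta_0$ with $G(\theta_0)=\tau$, and put $\zeta=e^{i\theta_0}$. Since $\sum_j|\hat e_j(\zeta)|^2=\tau$, evaluation at $\zeta$ has norm $\sqrt\tau$ on $V$. Let $v$ be a unit vector attaining this norm, and put $w=\|S^kv\|_2\le\eta$. From

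$$
\hat v(\zeta)=\sum_{j<k}v(j)\zeta^j+\zeta^k\,\widehat{S^kv}(\zeta)
$$

and $S^kv\in V$, we get $\sqrt\tau\le\sqrt{k(1-w^2)}+w\sqrt\tau$. Hence $k\ge\tau(1-w)/(1+w)$, which gives the second bound.

For the third bound we may assume $k<\tau$. Let $x>0$ and $f(j)=\sqrt{1-e^{-2x}}\,e^{-jx-ij\theta_0}$. Then $\|f\|_2=1$ and $|\hat f(e^{i\theta})|^2=p(x,\theta-\theta_0)$. Let $f_k$ be $f$ delayed by $k$ steps. For $v\in V$ we have $|\langle f_k,v\rangle|=|\langle f,S^kv\rangle|\le\eta\|v\|_2$, so $\|\Pi f_k\|_2\le\eta$.

Let $F_j$, $j\in\mathbb Z$, be the Fourier coefficients of

$$
F(\theta)=e^{ik\theta}\hat f(e^{i\theta})/\hat b(e^{i\theta}).
$$

For $j\ge0$ these are the inner products of $f_k$ with the delays of $b$. Therefore $\sum_{j\ge0}|F_j|^2\ge1-\eta^2$.

The function $-iF'+(\tau-k)F$ has Fourier coefficients $(j+\tau-k)F_j$. It equals

$$
(\tau-G)F+\frac{e^{ik\theta}}{\hat b(e^{i\theta})}\sum_j jf(j)e^{ij\theta}.
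$$

Taking $L^2$ norms with respect to $d\theta/2\pi$, we obtain

$$
(\tau-k)\sqrt{1-\eta^2}\le\|(\tau-G)\hat f\|_{L^2}+\Big(\sum_jj^2|f(j)|^2\Big)^{1/2}. \tag{9.2}
$$

The last sum equals $e^{-2x}(1+e^{-2x})/(1-e^{-2x})^2\le1/(2\sinh^2x)\le x^{-2}$.

By (9.1), $\alpha\,p(\alpha,\theta)$ is nondecreasing in $\alpha$. The semigroup property of the Poisson kernel therefore gives

$$
\frac1{2\pi}\int_0^{2\pi}G\,|\hat f|^2\,d\theta=\sum_jp(a_j+x,\theta_0-\theta_j)\ge\frac{a}{a+x}\,\tau .
$$

As $0\le\tau-G\le\tau$, it follows that $\|(\tau-G)\hat f\|_{L^2}^2\le\tau^2x/a$. With $x=a(a\tau)^{-2/3}$, each term on the right of (9.2) is at most $\tau(a\tau)^{-1/3}$. This gives the third bound. ∎
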